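# THE CAPACITY OF ROUNDED HYPERBOXES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Bitner found that hyperboxes on $D$ independent continuous features have capacity asymptotic to $4D/\ln 2D$. We scale the features to be uniform and round off the box, replacing its $2D$ faces by a sum of $2D$ penalties with nonnegative weights. Each penalty is the same nonnegative, nonincreasing, nonconstant function of the distance $u$ to one side of the unit cube. We prove that every fixed penalty gives capacity at least $(4-o(1))D/\ln D$, and that this bound is attained. For $0<\alpha<1$, the penalty $u^{-1/\alpha}$ has capacity asymptotic to
$$4\,\Gamma(1-\alpha)\,\alpha^{\alpha}(1-\alpha)^{1-\alpha}\,D/(\ln D)^{1-\alpha}.$$
For $\alpha\ge1$ its capacity is of order $D$. The same results, with 2 in place of 4, hold for perceptrons with nonnegative weights and independent inputs from a fixed nondegenerate law on $[0,\infty)$.

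## Section 1. Introduction

Suppose $N$ random points in a $D$-dimensional feature space are divided into two classes by fair coin tosses. A family of figures achieves this dichotomy if one of its members contains all of one class and none of the other. Following Cover [1], the *capacity* of the family is the largest $N$ for which this has probability at least $1/2$. Hyperplanes have capacity $2D+2$.

Bitner [2] calculated that, for independent continuous features, hyperboxes have capacity asymptotic to $4D/\ln 2D$. The logarithm arises because a point can be excluded only by some single face acting alone. It is natural to ask how much is gained when the faces may cooperate, and whether anything can be lost.

Scale each feature by its distribution function, so that the points are uniform in $(0,1)^D$. A *profile* is a nonincreasing, nonconstant function $\varphi:(0,1)\to[0,\infty)$. A *rounded hyperbox* is a region
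$$\Big\{x:\ \sum_{i=1}^D\big[w_i\,\varphi(x_i)+w_i'\,\varphi(1-x_i)\big]\le1\Big\},\qquad w_i,w_i'\ge0 .$$
It has $2D$ parameters, as a hyperbox does. With $\varphi(u)=u^{-p}$, $w_i=a_i^p$ and $w_i'=(1-b_i)^p$, it tends to the hyperbox $\prod[a_i,b_i]$ as $p\to\infty$. With $\varphi(u)=1-u$ we obtain the hyperplanes. We prove the following.

1. Every fixed profile has capacity at least $(4-o(1))D/\ln D$, and $e^{1/u}$ attains this. The bound also holds for profiles varying with $D$, if they are convex and strictly decreasing. Thus Bitner's value is the exact asymptotic minimum for this class of figures.

2. For $0<\alpha<1$, the profile $u^{-1/\alpha}$ has capacity asymptotic to $4\kappa D/(\ln D)^{1-\alpha}$, where
$$\kappa=\kappa(\alpha)=\Gamma(1-\alpha)\,\alpha^\alpha(1-\alpha)^{1-\alpha}.$$
Letting $\alpha\to0$ in this formula gives Bitner's.

3. For $\alpha\ge1$, and for every fixed square integrable profile, the capacity is of order $D$. By Cover's theorem no profile exceeds $4D+2$.

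We treat at the same time the one-sided case, in which all $w_i'=0$. This is a perceptron with nonnegative weights and independent inputs $\varphi(x_i)$, and every nondegenerate input law on $[0,\infty)$ arises in this way. The profile $u^{-1/\alpha}$ gives Pareto inputs of index $\alpha$.

The closest earlier work concerns this one-sided case. Calculations from statistical mechanics, for binary or Gaussian inputs, find that a sign constraint halves Cover's capacity ([3], [4], see also [5]). Legenstein and Maass [6] characterize the pattern sets on which all dichotomies survive the constraint, and give examples in which it is costly. Rigorous results on the corresponding systems of random inequalities include those for symmetric entries [7], [8] and for entries with more than two moments [9]. We know of no earlier determination of the capacity for skewed heavy-tailed inputs, or of its least value. Our results show that the constraint can cost an unbounded factor, but at most $(1+o(1))\ln D$ for a fixed nondegenerate law on $[0,\infty)$.

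Two of our methods have earlier sources. The symmetrization argument of Section 3 comes from work on sampling subspaces of $L_1$ [10], [11], where it gives bounds of order $N\ln N$ with unspecified constants. The idea of reserving coordinates to repair a few badly classified points was used by Kim and Roche [12].

Section 2 gives the definitions and a necessary condition for a dichotomy. Sections 3 and 4 contain the lemmas, Section 5 calculates the capacities, and Section 6 discusses them.

## Section 2. A Necessary Condition for a Dichotomy

**Notation:** Let $\sigma=2$ for rounded hyperboxes and $\sigma=1$ in the one-sided case. Dimension $i$ has a *left side*, at distance $x_i$ from the point $x$. If $\sigma=2$ it also has a *right side*, at distance $1-x_i$. There are $k=\sigma D$ sides, and $u_j(x)$ is the distance from $x$ to side $j$. Given weights $w_j\ge0$, the *score* of $x$ is $\sum_jw_j\varphi(u_j(x))$.

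**Definition:** As in [2], call the classes A and B. The event BOXAS occurs if some weights give every A-point a score at most 1 and every B-point a score above 1. BOXBS is the same event with the classes exchanged, and CANBOX is their union.

Since weights can be rescaled, BOXAS occurs as soon as every B-point scores more than every A-point. This comparison is unchanged if we add a constant to $\varphi$ or multiply it by a positive constant. Prob(CANBOX) is nonincreasing in $N$ and nondecreasing in $D$. The score is linear in $k$ features, so the capacity is at most $2k+2$ by [1].

**Notation:** Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. Put
$$L=\ln N,\qquad r=L^3/N .$$
We will always have $N\le k\le NL$. Let $n$ be the number of A-points. Whp $|n-N/2|\le N^{2/3}$, and we fix classes with this property. Put
$$\lambda=k/n,\qquad m_j=\min_{a\in A}u_j(a).$$
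Then $Em_j=1/(n+1)$, and $Em_j^p=O(N^{-p})$ for fixed $p>0$. The letters $C$ and $\gamma$ denote positive constants, independent of $N$, which may change from line to line.

**Definition:** A point $x$ and a side $j$ are *near* if $u_j(x)\le r$. The *boundary data* specify which coordinates of which points lie outside $(r,1-r)$, together with the values of those coordinates. A set of points or sides is *rare* if its size is at most $N\exp(-L^\gamma)$.

If each point belongs to a set with probability at most $\exp(-L^\gamma)$, then the set is whp rare, by Markov's inequality.

We use Bernstein's inequality [13] in the following form. If $Y_i$ are independent and centered, $|Y_i|\le K$, and their variances sum to at most $V$, then
$$\text{Prob}\Big(\big|\textstyle\sum Y_i\big|>\sqrt{2Vt}+Kt\Big)\le2e^{-t}.\tag{2.1}$$

**Lemma 2.1:** Whp the following hold.

(a) $\max_jm_j\le5L/N$ and $\sum_jm_j=(1+o(1))\lambda$.

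(b) Each side is near at most $L^5$ points, and each point has at most $L^5$ coordinates outside $(r,1-r)$.

**Proof:** We have $k(1-5L/N)^n\to0$. The sum of the $m_j$ has mean $k/(n+1)$ and variance $O(k/N^2)$. This proves (a). The counts in (b) are binomial with means at most $2L^4$, so (b) follows from (2.1) with $t=L^2$. ∎

In particular, the sides near a rare set of points form a rare set.

**Definition:** For a strictly positive profile, let
$$R_j(x)=\varphi(u_j(x))/\varphi(m_j),\qquad S(x)=\sum_jR_j(x).$$

**Lemma 2.2:** If $S(b)\le1$ for some B-point $b$, then BOXAS does not occur.

**Proof:** If all A-points score at most 1, then $w_j\varphi(m_j)\le1$ for each $j$. Hence $b$ scores at most $S(b)$. ∎

Our strategy is as follows. For steep profiles, Lemma 2.2 identifies the threshold. To reach it, we use a small fraction of the dimensions to separate all but a rare set of B-points, and use the other dimensions to repair these. For flatter profiles, we show that nonnegative weights can produce any pattern of scores, up to a common shift. The general lower bound is proved by showing that one of the two methods always applies.

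## Section 3. The Behavior of SPAN

In this section $\xi$ is a random variable with
$$E\xi=0,\qquad|\xi|\le1,\qquad0<E\xi^2\le1/N,\tag{3.1}$$
and $X_1,\dots,X_M$, where $M\ge N$, are vectors in $\mathbb R^N$ whose entries are independent copies of $\xi$.

**Definition:** The event SPAN occurs if every vector in $\mathbb R^N$ is a nonnegative combination of $X_1,\dots,X_M$.

This applies to our problem as follows. Call a left side *$\theta$-clear* if all $N$ points are at distance more than $\theta$ from it. Given which sides are $\theta$-clear, the distances to them are independent copies of a variable $U$ uniform on $(\theta,1)$. Let $\xi$ be a positive multiple of $\varphi(U)-E\varphi(U)$, and form one vector $X_j$ from each clear side. If SPAN occurs, some nonnegative combination is $-1$ on A and $+1$ on B. Hence BOXAS occurs.

For independent copies $\xi_i$ of $\xi$, put
$$\|z\|=E\Big(\sum_{i=1}^Nz_i^2\xi_i^2\Big)^{1/2},\qquad\ell_i=\ln\frac{eN}{i},\qquad y_i=\sqrt{\frac{\ell_i}{NM}}+\frac{\ell_i}{M}.$$
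The norm $\|\cdot\|$ is invariant under permutations and nondecreasing in each $|z_i|$. Also $y_i\le2\ell_i/\sqrt{NM}$.

**Lemma 3.1:** If $\sum y_iz_i\le\varepsilon\|z\|$ whenever $z_1\ge\dots\ge z_N\ge0$, then SPAN fails with probability at most $C\varepsilon$, where $C$ is absolute.

**Proof:** Let $\epsilon_1,\epsilon_2,\dots$ be independent random signs. Symmetrization and Khintchine's inequality $E|\sum\epsilon_ia_i|\ge(\sum a_i^2/3)^{1/2}$ give
$$E\langle z,X_1\rangle_+=\tfrac12E|\langle z,X_1\rangle|\ge\tfrac14E\big|\textstyle\sum\epsilon_iz_i\xi_i\big|\ge\|z\|/7 .$$
If SPAN fails, some $z$ with $\|z\|=1$ has $\langle z,X_j\rangle\le0$ for all $j$. In that case the nonnegative variable
$$\Delta=\sup_{\|z\|\le1}\Big[E\langle z,X_1\rangle_+-\frac1M\sum_j\langle z,X_j\rangle_+\Big]$$
is at least $1/7$.

Put $\zeta=M^{-1}\sum\epsilon_jX_j$. The symmetrization and contraction inequalities ([13, Chapter 11], [14]), applied to the 1-Lipschitz function $t\mapsto t_+$, state that
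$$E\Delta\le2E\sup_{\|z\|\le1}\langle z,\zeta\rangle .$$
Let $\zeta_1^*\ge\zeta_2^*\ge\cdots$ be the absolute values of the entries of $\zeta$, in order. By hypothesis the last supremum is at most $\varepsilon\max_i\zeta_i^*/y_i$.

For $t\ge2$, (2.1) shows that each entry of $\zeta$ exceeds $2ty_i$ in absolute value with probability at most $2e^{-t\ell_i}$. Therefore
$$\text{Prob}(\zeta_i^*>2ty_i)\le(N/i)\,2e^{-t\ell_i}\le2e^{-(t-1)\ell_i}.$$
The sum of these bounds over $i=1,2,4,\dots$ is at most $4e^{1-t}$. For $i\le i'<2i$ we have $\zeta_{i'}^*\le\zeta_i^*$ and $y_i\le2y_{i'}$. Hence $\max_i\zeta_i^*/y_i$ exceeds $4t$ with probability at most $4e^{1-t}$. So $E\Delta\le C\varepsilon$, and Markov's inequality completes the proof. ∎

**Lemma 3.2:** If $N\,E[\xi^2;\,|\xi|\le\eta]\ge c_0>0$, then SPAN fails with probability at most
$$C\big(\sqrt{N/M}+\eta+\eta NL/M\big),$$
where $C$ depends only on $c_0$.

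**Proof:** Let $Y=\sum_{i\le s}\xi_i^2\,1[|\xi_i|\le\eta]$ and $a=EY\ge c_0s/N$. Then $EY^2\le a^2+\eta^2a$, so Hölder's inequality gives
$$E\sqrt Y\ge\frac{a^{3/2}}{(EY^2)^{1/2}}\ge\frac a{\sqrt{a+\eta^2}} .$$
The last expression increases with $a$.

Let $z\ge0$ and $Z_s=z_1+\dots+z_s$. Setting the later coordinates to zero and averaging over permutations of the first $s$ gives $\|z\|\ge(Z_s/s)E\sqrt Y$. Hence
$$Z_s\le C(\sqrt{sN}+\eta N)\|z\| .$$
Summing by parts, with $y_{N+1}=0$,
$$\sum_iy_iz_i=\sum_s(y_s-y_{s+1})Z_s\le C\|z\|\Big(\sqrt N\sum_i\frac{y_i}{\sqrt i}+\eta Ny_1\Big).$$
Now $\sum\ell_i/\sqrt i\le6\sqrt N$ and $Ny_1\le1+2N\ell_1/M$. Apply Lemma 3.1. ∎

**Lemma 3.3:** Fix $1/2<p\le1$, let $U$ be uniform on $(1/N,1)$, and let
$$\xi=a\big[(NU)^{-p}-E(NU)^{-p}\big],$$
where $a>0$ is a sufficiently small constant. For large $N$, (3.1) holds and SPAN fails with probability at most $C\sqrt{N/M}$.

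**Proof:** Since $E(NU)^{-2p}\le1/((N-1)(2p-1))$, (3.1) holds for small $a$. Also $E(NU)^{-p}\le2LN^{-p}$. So for large $N$ we have $\xi\ge a/(2NU)$ whenever $U\le N^{-1/2}$.

Let $\xi_i$ be formed from $U_i$, and let $F_i$ be the event $U_i\le1/N+1/(8\sqrt{iN})$. These events are independent and their probabilities sum to at most $1/2$. Keeping only the outcomes in which exactly one occurs, we get, for $z\ge0$,
$$\|z\|\ge\frac12\sum_iz_iE[\xi_i;F_i]\ge\frac a{4N}\sum_iz_i\ln\Big(1+\frac18\sqrt{N/i}\Big)\ge\frac\gamma N\sum_iz_i\ell_i .$$
Since $y_i\le2\ell_i/\sqrt{NM}$, Lemma 3.1 applies with $\varepsilon=C\sqrt{N/M}$. ∎

## Section 4. The Behavior of the Exceptional Points

We first estimate the probability that a point cannot be excluded. We then show how to raise the scores of a rare set of B-points while disturbing each A-point very little.

For $p>1$ and $\alpha=1/p$, elementary calculus gives
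$$\int_0^\infty\big(1-e^{-t(m/u)^p}\big)\,du=\Gamma(1-\alpha)\,t^\alpha m .\tag{4.1}$$
The part of this integral over $u>u_0$ is at most $tm^pu_0^{1-p}/(p-1)$. Also, for $c,s>0$,
$$\max_{\tau>0}\big[c\,\Gamma(1-\alpha)\tau^\alpha-s\tau\big]=(c\kappa s^{-\alpha})^{1/(1-\alpha)}.\tag{4.2}$$

**Lemma 4.1:** Let $\varphi(u)=u^{-p}$ with $p>1$, and let $\lambda\sim cL^{1-\alpha}$. Fix A-points satisfying Lemma 2.1(a). For a uniform point $x$,
$$\text{Prob}(S(x)\le1)\ge N^{-(c\kappa)^{1/(1-\alpha)}-o(1)}.$$

**Proof:** Fix $\tau>0$ and put $t=\tau L$. Let $Y$ be the contribution of one dimension to $S=S(x)$. Then $1-Ee^{-tY}$ is at most the sum of (4.1), with $m=m_j$, over the sides of that dimension. It is at least the same sum with the integrals restricted to $u<1/2$. By Lemma 2.1(a), both bounds tend to zero and their ratio tends to one, uniformly over the dimensions. Multiplying over the dimensions gives
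$$Ee^{-\tau LS}=e^{-(\Lambda(\tau)+o(1))L},\qquad\Lambda(\tau)=c\,\Gamma(1-\alpha)\tau^\alpha .$$

We finish with the usual change of measure [15]. Let $Q$ be the law with density proportional to $e^{-\tau LS}$. For $|h|<\tau$,
$$L^{-1}\ln E_Q\,e^{-hLS}\to\Lambda(\tau)-\Lambda(\tau+h).$$
Markov's inequality, with small $h$ of each sign, shows that $S\to\Lambda'(\tau)$ in $Q$-probability. Hence, if $\varepsilon>0$ and $\Lambda'(\tau)+\varepsilon<1$,
$$\text{Prob}(S\le1)\ge Ee^{-\tau LS}\cdot E_Q\big[e^{\tau LS};\,|S-\Lambda'(\tau)|<\varepsilon\big]\ge e^{-(\Lambda(\tau)-\tau\Lambda'(\tau)+\tau\varepsilon+o(1))L}.$$
Let $\varepsilon\to0$, and let $\tau$ decrease to the root of $\Lambda'(\tau)=1$. The coefficient of $-L$ tends to (4.2) with $s=1$. ∎

**Lemma 4.2:** Fix a rare set $W$ of B-points and a set of $D'$ dimensions. Using only the boundary data, one can select a set $J$ of sides of these dimensions with the following properties.

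(a) No A-point is near two sides of $J$.

(b) Let $g(m,u)\ge0$ be nondecreasing in $m$ and zero for $u>r$. Put $I=E[1-e^{-g(m,U)}]$, where $m$ is the least of $n$ independent uniform variables on $(0,1)$ and $U$ is one more. Then for any $s$,
$$\text{Prob}\Big(\sum_{j\in J}g(m_j,u_j(b))<s\text{ for some }b\in W\Big)\le o(1)+Ne^{\,s-(1-1/L)\sigma D'I}.$$

**Proof:** Reveal the dimensions one at a time. An A-point becomes *used* when a side near it is put in $J$. A side is *free* if it is near no A-point used in an earlier dimension. Put a side in $J$ if it is free and near a point of $W$. No point is near both sides of a dimension, so (a) holds.

By Lemma 2.1(b), whp at most $|W|L^{10}\le1/(rL)$ points are ever used. Fix $b\in W$. Let $Y_i$ be the contribution of dimension $i$ to the sum for $b$, except that we put $Y_i=\infty$ if more than $1/(rL)$ points have already been used.

Condition on the earlier dimensions, and suppose this limit has not been passed. Side $j$ contributes $g(m_j,u_j(b))$ whenever it is free, and it is free with probability at least $1-1/L$. Conditioning on its being free makes the distances of the used points uniform on $(r,1)$. This stochastically increases $m_j$, and leaves $u_j(b)$ uniform and independent of $m_j$. At most one side of the dimension makes a nonzero contribution. Therefore
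$$E[e^{-Y_i}\mid\text{earlier dimensions}]\le1-(1-1/L)\sigma I\le e^{-(1-1/L)\sigma I}.$$
The final bound also holds when $Y_i=\infty$. Multiply over the dimensions, apply Markov's inequality, and sum over $b$. ∎

## Section 5. Calculating the Capacity

**Theorem 5.1:** Let $\varphi(u)=u^{-p}$ with $p>1$, let $\alpha=1/p$, and suppose $k\sim c(N/2)L^{1-\alpha}$ with $c>0$.

If $c\kappa<1$, then Prob(CANBOX) $\to0$.

If $c\kappa>1$, then Prob(BOXAS) $\to1$.

**Proof:** Suppose $c\kappa<1$. Given the A-points, the B-points are independent. By Lemmas 2.1 and 4.1, whp each has conditional probability at least $N^{\gamma-1}$ of satisfying $S(b)\le1$. So whp one of them does, and BOXAS fails by Lemma 2.2. The same holds for BOXBS.

Suppose $c\kappa>1$. Choose $0<\delta<1$ with $(1-\delta)c\kappa(1+\delta)^{-\alpha}>1$, and put $D_0=\lfloor\delta D\rfloor$. We write $w_j=v_jm_j^p$, so that the score of $x$ is $\sum v_jR_j(x)$. Note that $R_j(a)\le1$ for every A-point $a$.

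*Step 1: the first $D_0$ dimensions.* Let $G_0$ be the set of their left sides. Fix $a\in A$, and let $m'$ be the least distance from the other A-points to side $j$. Then
$$ER_j(a)\le E\int_0^\infty\min\big(1,(m'/u)^p\big)\,du=\frac p{(p-1)n}.$$
Call $a$ *heavy* if $\sum_{j\in G_0}R_j(a)>2\lambda p/(p-1)$. By (2.1) this has probability at most $2e^{-\lambda/8}$, so the heavy points are whp rare.

Delete from $G_0$ the sides near heavy points, and call the remainder $G$. On $G$ put
$$v_j=\beta=\lambda^{-(1+p)/2}.$$
Since $\text{Prob}(m_j\ge1/N)\to e^{-1/2}$, whp at least $D_0/3$ sides of $G$ have $m_j\ge1/N$. A B-point within $(\beta/2)^\alpha/N$ of such a side scores at least 2. Let $W$ be the set of the other B-points. Given the A-points, each B-point is in $W$ with probability at most
$$\exp\big(-D_0(\beta/2)^\alpha/(3N)\big)\le\exp\big(-\gamma\lambda^{(1-\alpha)/2}\big).$$
So $W$ is whp rare.

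*Step 2: the other dimensions.* These are independent of $W$. Apply Lemma 4.2 to them, with
$$g(m,u)=\tau L\,(m/u)^p\,1[u\le r],\qquad s=(1+\delta)\tau L .$$
By (4.1),
$$I=\frac{\Gamma(1-\alpha)(\tau L)^\alpha}{n+1}-O\big(L^{1-3(p-1)}/N\big).$$
The second term is negligible, because $1-\alpha<p-1$. Hence
$$\sigma D'I-s=\big[(1-\delta)c\,\Gamma(1-\alpha)\tau^\alpha-(1+\delta)\tau+o(1)\big]L .$$
By (4.2) and the choice of $\delta$, we can fix $\tau$ so that the bracket has a limit greater than 1. Then whp $\sum_{j\in J}R_j(b)\ge1+\delta$ for all $b\in W$.

Put $v_j=1$ on $J$, and $v_j=0$ outside $G\cup J$. Every B-point now scores at least $1+\delta$.

*Step 3: the A-points.* The sides of $G$ near $a$ contribute $O(\beta\lambda)=o(1)$ if $a$ is not heavy. If $a$ is heavy there are no such sides. The sides of $J$ near $a$ contribute at most 1, by Lemma 4.2(a).

Since all $v_j\le1$, Lemma 2.1(a) shows that whp the remaining sides contribute at most
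$$\sum_jR_j(a)\,1[u_j(a)>r,\ m_j\le5L/N].$$
Bounding $m_j$ by $m'$ as in Step 1, we find that this sum has mean
$$O(kN^{-p}r^{1-p})=O(L^{1-\alpha-3(p-1)})=o(1).$$
The dimensions make independent contributions, each at most $10/L^2$. By (2.1) with $t=2L$, whp the sum is $o(1)$ for all $a$ at once.

Thus every A-point scores at most $1+o(1)$, and BOXAS occurs. ∎

**Theorem 5.2:** Let $\varphi$ be a fixed square integrable profile, or let $\varphi(u)=u^{-p}$ with $0<p\le1$. There is a constant $K$ such that Prob(BOXAS) $\ge1/2$ whenever $D\ge KN$ and $N$ is large.

**Proof:** Take $D=KN$ for an integer $K\ge3$. Whp at least $D/3$ sides are $(1/N)$-clear. Let $U$ be uniform on $(1/N,1)$ and let $\mu=E\varphi(U)$. It suffices to show that SPAN fails with probability at most $C/\sqrt K+o(1)$, with $C$ independent of $K$.

For $1/2<p\le1$ this is Lemma 3.3.

For $p=1/2$, the variable $\xi=(U^{-1/2}-\mu)/\sqrt{2NL}$ satisfies (3.1). When $U\ge N^{-1/2}$ we have $|\xi|\le N^{-1/4}$, and this range contributes $1/4+o(1)$ to $NE\xi^2$. Apply Lemma 3.2 with $\eta=N^{-1/4}$.

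The case $p<1/2$ is square integrable. For any square integrable profile, put $a^2=2\int_0^1\varphi^2$ and $\xi=(\varphi(U)-\mu)/(a\sqrt N)$. Since $\varphi(1/N)^2\le N\int_0^1\varphi^2$, (3.1) holds. Choose $u_1<u_2$ with $\varphi(u_1)>\varphi(u_2)$. On both $(u_1/2,u_1)$ and $(u_2,1)$, the quantity $|\varphi-\mu|$ is bounded independently of $N$. On one of them it is at least $(\varphi(u_1)-\varphi(u_2))/2$. So Lemma 3.2 applies with $\eta=C/\sqrt N$. ∎

We now prove the general lower bound.

**Theorem 5.3:** Let $\varphi$ be a fixed profile, or a convex, strictly decreasing profile that may vary with $N$ and $D$. If $k\sim c(N/2)L$ with $c>1$, then Prob(BOXAS) $\to1$.

**Proof:** We may assume that $c<2$ and $\inf\varphi=0$. Choose constants $0<\delta<1$ and $h>0$ with
$$c(1-\delta)(1-e^{-h})(1-e^{-h/2})>1+2\delta .\tag{5.1}$$
Put $\theta=h/N$ and let $U$ be uniform on $(\theta,1)$. Let $\mu$ and $\omega$ be the mean and standard deviation of $\varphi(U)$.

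*Step 1: normalization.* By monotonicity and Chebyshev's inequality,
$$|\varphi(u)-\mu|\le\omega\big/\sqrt{\min(u-\theta,\,1-u)}\qquad(\theta<u<1).\tag{5.2}$$
There are constants $u_1<u_2$ with
$$\varphi(u_1)>\varphi(u_2),\qquad\varphi(u_2)\le C\big(\varphi(u_1)-\varphi(u_2)\big).$$
For a fixed profile this is clear. For a convex one, take $u_1=1/4$, $u_2=1/2$ and $C=2$. Applying (5.2) at $u_1$ and $u_2$ shows that $\omega>0$ and $\mu\le C\omega$.

Put $\rho=\varphi(\theta)-\mu$, and rescale $\varphi$ so that $\max(\rho^2,N\omega^2)=1$. Then $\mu\le C/\sqrt N$, and $\xi=\varphi(U)-\mu$ satisfies (3.1) for large $N$. By (5.2), $\varphi(r)\le2L^{-3/2}$. Put
$$V=N\int_r^1(\varphi(u)-\mu)^2\,du .$$

Every subsequence has a further subsequence along which one of the following holds, so it is enough to treat these three cases.

(i) $\rho\to0$.

(ii) $V$ is bounded away from zero.

(iii) $\rho$ is bounded away from zero and $V\to0$.

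*Step 2: cases (i) and (ii).* Whp the number $M$ of $\theta$-clear sides is at least $e^{-h}D/2\ge\gamma NL$. In case (i) we have $N\omega^2=1$, so Lemma 3.2 applies with $\eta=\max(\rho,\mu)$. In case (ii) it applies with $\eta=2L^{-3/2}$. In both cases $\eta\to0$ and $NL/M$ is bounded. Hence SPAN, and with it BOXAS, occurs whp.

*Step 3: the form of the profile in case (iii).* Let $\nu$ be the average of $\varphi$ over $(r,1-r)$, so that $0\le\nu\le2\mu$. We may compare scores using
$$f(u)=\frac{\varphi(u)-\nu}{\varphi(\theta)-\nu}$$
in place of $\varphi$. The denominator is bounded away from zero. So $f$ is nonincreasing and has these properties.

(F1) $f(\theta)=1$, $f\ge0$ on $(0,r]$, and $\int_\theta^rf^2=O(1/N)$.

(F2) On $(r,1-r)$, $f$ has mean zero, $\sup|f|=o(1)$, and $\int f^2=o(1/N)$.

(F3) On $[1-r,1)$, $|f|=O(N^{-1/2})$.

Here (F1) uses $N\omega^2\le1$. For (F2) we use $\varphi(r)\le2L^{-3/2}$ and $\int_r^{1-r}(\varphi-\nu)^2\le V/N$. For (F3) we use $0\le\varphi\le\nu$ on that interval.

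Call the part of a point's score that comes from the sides near it its *near score*. All terms of the near score are nonnegative.

*Step 4: the first $D_0=\lfloor\delta D\rfloor$ dimensions.* Let $G_0$ consist of those of their left sides that have $m_j\ge\theta$. Put
$$T=|G_0|\int_\theta^rf(u)\,du,\qquad H=|G_0|\,\theta .$$
Then $0\le T\le L^4$, and whp $\gamma L\le H\le CL$. Condition on such a $G_0$.

For $a\in A$, the sum of $f(u_j(a))\,1[u_j(a)\le r]$ over $j\in G_0$ has independent terms in $[0,1]$. Its mean is $T/(1-\theta)=T+o(1)$, and its variance is $O(L)$ by (F1). Call $a$ *heavy* if this sum exceeds $T+H/4$. By (2.1) this has probability at most $N^{-\gamma}$, so the heavy points are whp rare.

Delete the sides near heavy points, call the remainder $G$, and give its sides weight 1. Every A-point now has near score at most $T+H/4$.

Condition also on the A-points in these dimensions. For $b\in B$, let
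$$Z(b)=\sum_{j\in G}\min\big(1,f(u_j(b))\big)\,1[u_j(b)\le r].$$
This is a lower bound for the near score of $b$. Its terms are independent and lie in $[0,1]$. Since $G_0\setminus G$ is rare, its mean is $T+H-o(1)$. Its variance is $O(L)$.

Two applications of (2.1) show that the following hold whp. The set
$$W=\{b:\ Z(b)<T+3H/4\}$$
is rare, and for a suitable constant $K_0>0$ every B-point has $Z(b)\ge T+H-K_0L$.

*Step 5: the other dimensions.* Apply Lemma 4.2 with
$$g(m,u)=h\cdot1[u\le\min(m,\theta)],\qquad s=\delta L .$$
Here
$$I=(1-e^{-h})\,\frac{1-(1-\theta)^{n+1}}{n+1},$$
so (5.1) gives $\sigma D'I\ge(1+2\delta)L$ for large $N$. Hence whp each $b\in W$ has at least $\delta L/h$ sides $j\in J$ with $u_j(b)\le\min(m_j,\theta)$.

Put $K=K_0h/\delta$, and give each $j\in J$ the weight
$$w_j=K/f(\min(m_j,\theta))\le K .$$
All sides outside $G\cup J$ get weight zero.

Each of the sides just found adds at least $K$ to the near score of $b$, for a total of at least $K_0L$. By Lemma 4.2(a), the near score of an A-point rises by at most $K$. The near scores are therefore at most $T+H/4+K$ on A, and at least $T+3H/4$ on B.

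*Step 6: the rest of the score.* The weights are bounded by a constant, and they were chosen from the boundary data alone. Given these data, the unrevealed coordinates are independent and uniform on $(r,1-r)$.

By (F2), their contributions to the score of a given point are independent, centered and uniformly $o(1)$, with total variance $o(D/N)=o(L)$. By (2.1) with $t=2L$, whp their sum is $o(L)$ for all points at once.

The only other terms have $u_j(x)\ge1-r$. By Lemma 2.1(b) and (F3), they total $O(L^5/\sqrt N)$.

These errors are smaller than the gap $H/2-K\ge\gamma L$ between the near scores. So BOXAS occurs whp. ∎

**Theorem 5.4:** Let $\varphi(u)=e^{1/u}$. If $k\sim c(N/2)L$ with $0<c<1$, then Prob(CANBOX) $\to0$.

**Proof:** Choose $0<\delta<1$ with $c(1+\delta)<1$, and fix A-points satisfying Lemma 2.1(a). If $u_j(b)\ge(1+\delta)m_j$ for all $j$, then
$$S(b)\le k\,e^{-\delta N/(10L)}<1 .$$
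The B-points satisfy this condition independently, each with probability
$$e^{-(1+\delta+o(1))\lambda}=N^{-c(1+\delta)+o(1)}.$$
So whp one of them does. Apply Lemma 2.2, and argue in the same way for BOXBS. ∎

**Theorem 5.5:** As $D\to\infty$, with $\sigma=2$ for rounded hyperboxes and $\sigma=1$ for perceptrons with nonnegative weights, the following hold.

(a) For every fixed profile, and uniformly over convex, strictly decreasing profiles, the capacity is at least $(2\sigma-o(1))D/\ln D$. For $e^{1/u}$ it is asymptotic to $2\sigma D/\ln D$.

(b) For $u^{-1/\alpha}$ with fixed $0<\alpha<1$, the capacity is asymptotic to $2\sigma\kappa(\alpha)D/(\ln D)^{1-\alpha}$.

(c) For $u^{-1/\alpha}$ with fixed $\alpha\ge1$, and for every fixed square integrable profile, the capacity is $\Theta(D)$.

**Proof:** For $0\le\alpha<1$ and $c>0$, put
$$N=\big\lfloor2\sigma D\big/\big(c(\ln D)^{1-\alpha}\big)\big\rfloor .$$
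Then $\ln N\sim\ln D$, so $k\sim c(N/2)L^{1-\alpha}$. Since Prob(CANBOX) is monotone in $N$, part (a) follows from Theorems 5.3 and 5.4, and part (b) from Theorem 5.1. Part (c) follows from Theorem 5.2 and Cover's bound. ∎

## Section 6. Conclusion

Bitner's formula is a sharp asymptotic lower bound for the rounded hyperboxes of any fixed profile. It can be improved, without adding parameters, to the order $D/(\ln D)^{1-\alpha}$ for every $0<\alpha\le1$, and to no order beyond $D$. For example, the inverse-square profile has capacity asymptotic to $2D\sqrt{\pi/\ln D}$.

Among the power profiles, the diminishing returns observed in [2] persist exactly when $p>1$. In that range the threshold is set, as it is for the hyperbox, by a single point that no admissible weights can exclude. In the language of perceptrons, nonnegative weights on Pareto inputs give linear capacity exactly when the tail index is at least 1.

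We have not determined the constant in the linear range. The proof of Theorem 5.3 also uses the fact that the inputs are bounded below, and we do not know whether its constant remains valid for inputs with two heavy tails.

## REFERENCES

[1] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, pp. 326-334, 1965.

[2] J. R. Bitner, "An exact calculation of the capacity of hyperboxes," Univ. of Texas at Austin Dep. Comput. Sci. Rep. TR-194, Feb. 1982.

[3] D. J. Amit, C. Campbell and K. Y. M. Wong, "The interaction space of neural networks with sign-constrained synapses," *J. Phys. A*, vol. 22, 1989.

[4] N. Brunel, V. Hakim, P. Isope, J.-P. Nadal and B. Barbour, "Optimal information storage and the distribution of synaptic weights: perceptron versus Purkinje cell," *Neuron*, vol. 43, 2004.

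[5] W. Zhong, B. Sorscher, D. D. Lee and H. Sompolinsky, "A theory of learning with constrained weight-distribution," arXiv:2206.08933, 2022.

[6] R. Legenstein and W. Maass, "On the classification capability of sign-constrained perceptrons," *Neural Computation*, vol. 20, 2008.

[7] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

[8] K. Tikhomirov, "On the probability that convex hull of random points contains the origin," arXiv:2304.13133, 2023.

[9] P. Abdalla, R. Vershynin and G. Zou, "Feasibility correction in linear programs," arXiv:2609.36192, 2026.

[10] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, 1990.

[11] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. 47th ACM Symp. Theory of Computing*, 2015.

[12] J. H. Kim and J. R. Roche, "Covering cubes by random half cubes, with applications to binary neural networks," *J. Comput. System Sci.*, vol. 56, 1998.

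[13] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
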